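\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Par}{\mathrm{Par}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Necessity of a Model for Efficient RL:\\One Task, Any Method and a Perfect Simulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that there are Reinforcement Learning (RL) problems that no method can learn efficiently without acquiring almost the whole model of the dynamics. The problems are deterministic, have a single task, and come with a simulator that can be called at any state. We place no restriction on what the method observes, computes or stores.

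The model has $N$ bits, where $N$ is an arbitrarily large polynomial in the horizon $H$. Fewer than $H$ bits determine the values of all policies, and a generic goal-conditioned algorithm solves the problems in polynomial time. Yet every method that succeeds with $2^{\alpha k}$ simulator calls, where $k=\Theta(H/\log^6H)$, reaches a point at which the exact model can be recovered from its behavior and a hint of $(\alpha+o(1))N$ bits. The constant $\alpha$ is optimal. The proof rests on a new bound for the pebble game.

We also show that Q-learning with a suitable network can reproduce any online method. An update rule alone therefore does not determine whether a method learns a model.
\end{abstract}

\section{Introduction}

RL methods differ in what they learn about their environment. Some learn only values or a policy. Others learn the dynamics, or how to reach arbitrary goals. A basic question is whether this additional knowledge is ever indispensable, or whether a sufficiently clever method could always do without it.

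The main exponential separations on this question work by hiding information from a class of methods. \citet{sun} let a model-free method see a state only through a fixed class of value functions, and they observe that a larger class can defeat their bound. \citet{pinon23,pinon25} let a method see the next state only through functions that treat its coordinates symmetrically. Their class includes tree search with a black-box simulator. They show that a goal-conditioned algorithm with no knowledge of the hard family beats this class, and they suggest that ideas such as explicit models and goal-conditioning may be essential. Their proof, however, relies on final states being indistinguishable, and it does not apply to a method that looks at them. Other separations are polynomial \citep{tu}, or concern reductions to a given regression oracle \citep{golowich,rohatgi}.

A second line of work asks whether a competent agent must contain a model \citep{conant}. \citet{richens} extract one from any policy that performs well on a rich set of multi-step goals. \citet{harwood} measure the information carried by an optimal policy for one reward, and \citet{yamin} study what an agent must remember to act well across several environments. These results concern the knowledge needed to \emph{act}, which for a single task can be very small. One may then hope that \emph{learning} needs only the part of the model that affects values, as in the value equivalence principle \citep{grimm}. A simulator makes this more plausible still, since whatever is forgotten can be looked up again. The world could serve as its own model \citep{brooks}.

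We show that this hope fails. We construct deterministic problems in which only a vanishing fraction of the model affects the value of any policy. They are solved in polynomial time by a goal-conditioned algorithm that is told nothing about the family. We then prove that \emph{every} efficient method, even one designed for the family and given unlimited computation and memory, holds at some moment a fraction $1-o(1)$ of the model. A single decoder, the same for all methods, recovers the model by watching the method act. We also determine how this fraction decreases as the method is allowed more interactions. To our knowledge, this is the first extraction of a nearly complete model from arbitrary learners of a task whose values do not need that model.

Memory lower bounds for learning from random samples, such as that of \citet{raz}, exploit the fact that a sample cannot be read twice. Here every observation can be repeated at will. We use instead the \emph{ex post facto} pebbling argument from cryptography \citep{dwork,dziembowski,alwen15}. With the classical hard graphs of \citet{paul}, this argument recovers a fraction $\Theta(1/\log N)$ of the model, and no graph of bounded in-degree does better \citep{hopcroft}. Our main technical step shows that some graphs of polylogarithmic in-degree need pebbles on almost all their nodes at once. Similar graphs have been used for a different property, depth-robustness \citep{erdos,mahmoody,alwen17,alwen18}.

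Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:formal} defines methods and what it means for one to hold a model. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:disc} discusses it. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations} We write $[m]=\{1,\ldots,m\}$. Logarithms are in base $2$.

An RL problem is a Markov Decision Process (MDP) with horizon $H$, actions in $\{0,1\}$ and rewards in $\{0,1\}$. A state is a pair $s=(t,x)$, with time step $t\in\{0,\ldots,H\}$ and $x\in\{0,1\}^n$. An episode starts at $t=0$, each transition increments $t$, and states with $t=H$ are final. The \emph{return} of a policy $\pi$ is its expected total reward, and $Q^\pi$ is its action-value function.

A deterministic MDP is given by an initial state and a map $P:(s,a)\mapsto(r,s')$. A \emph{call} is one evaluation of $P$ at any non-final state and any action. The state need not have been visited before. An episode costs $H$ calls.

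A \emph{family} is a set $\{P_\theta:\theta\in\{0,1\}^N\}$ of distinct deterministic MDPs with the same states and initial state. We call $\theta$ the \emph{model}, since it is exactly what is unknown about the dynamics.

\section{A formalization of RL methods and of what they hold}\label{sec:formal}

We place no constraint on a method. We only give a name to what it keeps between two calls.

\begin{definition}\label{def:method}
A \emph{method} has a random seed $\omega$, independent of $\theta$, and a memory, which is a finite binary word. The initial memory $z_0$ is empty. Its $i$th call is an arbitrary function of $(i,z_{i-1},\omega)$. The next memory $z_i$ is an arbitrary function of the same data and of the answer. After a fixed number of calls, the method outputs a policy determined by its last memory and $\omega$. Its \emph{mean return} is the return of this policy, averaged over $\omega$ and a uniform $\theta$.
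\end{definition}

These functions may depend on the family. The memory includes network weights, optimizer state, replay buffers, search trees and any stored state. A method that stops early can be padded with useless calls.

We cannot expect to recognize a model by inspecting the memory, since it could be encoded in any way. We use the method's behavior instead.

\begin{definition}\label{def:hold}
A \emph{decoder} for a family is a deterministic algorithm that receives a binary word, the \emph{hint}, and black-box access to a method restarted from $(i,z_i,\omega)$. It knows the call budget. It has no access to $P_\theta$, so it must answer the method's calls itself. It spends $\poly(H,N)$ operations per call and may sample from the method's output policy.

The memory $z_i$ \emph{holds a fraction $\rho$ of the model} if some hint of at most $(1-\rho)N$ bits makes the decoder output $\theta$.
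\end{definition}

The missing $\rho N$ bits do have to come from the memory. Suppose that a method makes $T$ calls and that its memories have at most $M$ bits. For a fixed seed, there are at most $(T+1)2^{M+1}2^{(1-\rho)N+1}$ choices of a time, a memory and a hint. Each choice decodes to at most one model. Hence, for uniform $\theta$ and any decoder,
\begin{equation}\label{eq:count}
\Pr[\text{some $z_i$ holds a fraction $\rho$ of the model}]\le 4(T+1)\,2^{M-\rho N}.
\end{equation}

\subsection{Translation to and from Q-learning}

Online Q-learning with a network $Q_w$ plays $a=\argmax_{b}Q_w(s,b)$, observes $(r,s')$, and updates
\begin{equation}\label{eq:q}
w\leftarrow w+\eta\Big(r+\max_{b}Q_w(s',b)-Q_w(s,a)\Big)\nabla_wQ_w(s,a),
\end{equation}
where the value of a final state is $0$. It is a method in the sense of Definition~\ref{def:method}, whose memory consists of $w$ and the current state.

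The converse translation also exists. An \emph{online machine with $M$ bits} is a Boolean circuit that is run at every non-final state of every episode. It receives the state, its $M$-bit memory and the previous reward. It returns an action and its new memory. Random bits can be placed in its initial memory.

\begin{proposition}\label{prop:q}
For every online machine with $M$ bits and every $\eta>0$, there is an initialized ReLU network, of size linear in the size of the circuit, with the following property. In every MDP, Q-learning takes the same actions as the machine at every step of every episode. The network has $M+4$ trainable weights, which stay in $\{-2,\ldots,3\}$. Its other weights are frozen.
\end{proposition}

The proof, in Appendix~\ref{app:q}, adapts the idea of \citet{abbe} of writing into weights with gradient steps. Thus a lower bound for Q-learning that holds for all such networks is a lower bound for all online machines of comparable memory. This is why we ask what a method holds rather than which update it performs.

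\section{Main theorem}\label{sec:main}

A statement about all efficient methods is of interest only if some method is efficient. Following \citet{pinon23}, we ask that this method not be built around the hard family.

Algorithm~\ref{alg:gc} begins as theirs does. It learns from random trajectories to predict an action from the current state and a later state, as in \citet{ghosh}. It then keeps an archive of the outcomes it has seen, in the manner of \citet{ecoffet}. It invents new goals by joining the beginning of one outcome to the end of another, which is the one-point crossover of genetic algorithms. Its only parameter is a sample size.

\begin{algorithm}[ht]
\caption{A goal-conditioned algorithm with recombined goals.}\label{alg:gc}
\textbf{Parameter:} $I$: number of random trajectories
\begin{algorithmic}[1]
\State Sample $I$ trajectories with uniformly random actions.
\For{$0\le t<h\le H$}
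\State $f^{t,h}\leftarrow$ the coordinate of $(x_t,x_h)$, possibly negated, that predicts $a_t$ with the fewest errors
\EndFor
\State $\mathcal G\leftarrow$ the set of final words $x_H$ of these trajectories
\While{some $(g,g',j,h)\in\mathcal G\times\mathcal G\times[n]\times[H]$ has not been tried}
\State $\bar g\leftarrow(g_1,\ldots,g_j,g'_{j+1},\ldots,g'_n)$
\State Play an episode with $a_t=f^{t,h}(x_t,\bar g)$ for $t<h$, and uniform actions afterwards.
\State Add its final word to $\mathcal G$.
\EndWhile
\State \Return the policy that repeats the actions of an episode of highest total reward
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix an integer $c\ge1$. For infinitely many horizons $H$, there is a family of $2^N$ deterministic MDPs with $n<H$, with $H^c\le N\le H^{c+1}$ and with optimal return $1$. The family comes with a decoder and with numbers $k=\Theta(H/\log^6H)$ and $\gamma=\Theta(1/\log H)$ such that the following holds for every $\alpha\in[0,1]$.
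\begin{enumerate}
\item The functions $Q^\pi$ of all policies $\pi$ depend on $\theta$ only through one word of fewer than $H$ bits.
\item On every MDP of the family, Algorithm~\ref{alg:gc} with $I=\lceil\log(4n^2/\delta)\rceil$ outputs an optimal policy with probability at least $1-\delta$. It uses $\poly(H,\log(1/\delta))$ episodes and operations.
\item Consider any method that makes at most $2^{\alpha k}$ calls and has mean return $p$. With probability at least $p-2^{-(1-\alpha-\gamma)k}$ over $\theta$ and $\omega$, one of its memories holds a fraction $1-\alpha-\gamma$ of the model.
\item Some method outputs an optimal policy on every MDP of the family, with $2^{\alpha k}\poly(H)$ calls and at most $(1-\alpha+\gamma)N$ bits of memory.
\end{enumerate}
The implicit constants depend only on $c$.
\end{theorem}

For a method with polynomially many calls we can take $\alpha=o(1)$, so the fraction in the third point is $1-o(1)$. By the fourth point and \eqref{eq:count}, no decoder can improve the fraction $1-\alpha$ by a constant.

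The third point applies whatever the size of the memory. It also has a consequence for the classical definition that calls a method model-free when its memory is of smaller order than the model \citep{strehl}. In tabular problems that restriction costs at most a polynomial factor \citep{jin}.

\begin{corollary}\label{cor:memory}
Fix $\mu\in(0,1)$. On these families, the least number of calls with which a method with $\mu N$ bits of memory reaches mean return $1/2$ is $2^{(1-\mu\pm o(1))k}$.
\end{corollary}
\begin{proof}
With $\alpha=1-\mu-2\gamma$, the third point and \eqref{eq:count} give $p\le2^{-\mu k}+4(2^k+1)2^{-\gamma N}=o(1)$. For the upper bound, use the fourth point with $\alpha=1-\mu+\gamma$.
\end{proof}

We outline the proof of the theorem here. The details are in Appendices~\ref{app:main} and~\ref{app:pebble}.

The environment is a crafting game with $m$ items. Item $v$ has a name $y_v$ that contains $k$ secret bits, and these bits form the model. Each item but the first has a recipe, which is a list of $d$ earlier items. The agent writes $d$ words on a tape, and the environment then reacts. For instance, if $d=3$ and the recipe of item $5$ is $(4,1,3)$, then
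\[
(y_4,y_1,y_3)\mapsto(y_5,y_5,y_5),\qquad
(y_4,y_1,y_1)\mapsto(y_4,y_1,\text{blank}).
\]
A meaningless tape produces item $1$. Only the production of item $m$ is rewarded, so values depend only on the names in the last recipe. Algorithm~\ref{alg:gc} discovers the items one after the other by recombining outcomes.

A method could try to avoid holding the model by forgetting names and producing the items again when needed. But producing an item requires its ingredients, which may themselves have been forgotten. We show that for randomly drawn recipes this strategy saves almost nothing. Whatever the order of the productions, there is a moment at which almost every item will next be used before it is next produced.

The decoder restarts the method at that moment. For almost every item, the method writes the name before the environment has to show it. The hint only needs to say where to look, which takes about $\alpha k$ bits per item instead of $k$.

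\section{Conclusion and discussion}\label{sec:disc}

We gave problems on which efficient learning requires a model, without defining any class of methods in advance. On these problems a perfect black-box simulator does not replace internal knowledge of the dynamics. Several points bear on how the result should be read.

\begin{itemize}
\item \emph{Acting and learning need different knowledge.} Fewer than $H$ bits suffice to evaluate every policy. Finding those bits requires holding nearly $N$ bits at once. The method may discard them afterwards, so its final policy need not reveal the model.

\item \emph{Holding a model does not mean having a module called a model.} The information may sit in an archive of goals, as in Algorithm~\ref{alg:gc}. It may sit in a replay buffer, in line with the view of replay as a non-parametric model \citep{hasselt}. It may also sit in the weights of a Q-network: Proposition~\ref{prop:q}, applied to the method of the fourth point, gives a network with which Q-learning is efficient on the family.

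\item \emph{The exponent is $H/\log^6H$ rather than $H$.} With three ingredients per recipe, the same proof covers all methods with at most $2^{H/7}$ calls, but it extracts only a fraction $\Omega(1/\log H)$ of the model (Remark~\ref{rem:three}). We do not know whether a fraction $1-o(1)$ and an exponent $\Omega(H)$ can be obtained together while keeping the other properties.

\item \emph{The family is constructed.} Almost every draw of the recipes has the required property, but the names are deliberately incompressible. The theorem shows that models can be necessary. It does not say how often they are in practice.
\end{itemize}

\appendix

\section{Main Theorem proof}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We define the family and then prove the four points in order.

\medskip\noindent\textbf{Parameters.} Let $L$ be a large integer, and let $R$ be the power of two in $[L^2,2L^2)$. Set
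\[
m=2^L,\quad k=\lceil m^{1/c}\rceil,\quad d=8R^2L^2+1,\quad \ell=k+L+1,
\]
\[
n=d\ell,\quad H=n+2,\quad N=mk,\quad \gamma=3/L.
\]
Then $d=\Theta(L^6)$ and $\log H=\Theta(L)$, so $k$ and $\gamma$ have the stated orders. For large $L$ we also have $R^2\le m$ and $H^c\le N\le H^{c+1}$.

\medskip\noindent\textbf{Recipes and names.} Each item $v\in\{2,\ldots,m\}$ has a list $(p_{v,1},\ldots,p_{v,d})$ of items smaller than $v$, with $p_{v,1}=v-1$. Repetitions are allowed. Let $\Par(v)$ be the set of items in this list, and let $\Par(1)=\emptyset$. By Lemma~\ref{lem:random}, we can fix the lists so that the graph with these parent sets is $R$-mixing (Definition~\ref{def:mixing}). The lists are the same for the whole family.

Write $\theta=(\theta_1,\ldots,\theta_m)$ with $\theta_v\in\{0,1\}^k$. The \emph{name} $y_v\in\{0,1\}^\ell$ is the index $v$, written on $L+1$ bits, followed by $\theta_v$. Names are distinct, and none equals the blank word $0^\ell$. We view $x\in\{0,1\}^n$ as a tape of $d$ slots $x^1,\ldots,x^d$ of $\ell$ bits each. Put
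\[
Y_v=(y_{p_{v,1}},\ldots,y_{p_{v,d}}),\qquad \bar y_v=(y_v,\ldots,y_v).
\]
For $1\le j<d$, let $Y_v^{(j)}$ be $Y_v$ with every slot after the $j$th made blank.

\medskip\noindent\textbf{Dynamics.} The initial state is $(0,0^n)$. At a time step $t<n$, the action is written into coordinate $t+1$ of the tape. At time step $n$, the action is ignored and the tape $x$ becomes $\Phi(x)$, defined by the following cases.
\begin{itemize}
\item If $x^1\notin\{y_1,\ldots,y_{m-1}\}$, then $\Phi(x)=\bar y_1$. We say that item $1$ is \emph{produced}.
\item If $x=Y_v$ for some $v\ge2$, then $\Phi(x)=\bar y_v$. We say that item $v$ is \emph{produced}.
\item Otherwise $x^1=y_{v-1}$ for a unique $v\in\{2,\ldots,m\}$, and $x\ne Y_v$. Then $\Phi(x)=Y_v^{(j)}$, where $j$ is the number of leading slots on which $x$ and $Y_v$ agree.
\end{itemize}
At time step $n+1$ the tape is unchanged. The reward is $1$ when item $m$ is produced and $0$ otherwise, so the optimal return is $1$. The map $\Phi$ determines $y_1,y_2,\ldots,y_m$ in turn, so distinct values of $\theta$ give distinct MDPs.

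\medskip\noindent\textbf{First point.} For $t\le n$, the value $Q^\pi((t,x),a)$ is the probability that the tape equals $Y_m$ at time step $n$. For $t>n$ it is $0$. The transitions before time step $n$ do not depend on $\theta$. Hence $Q^\pi$ depends on $\theta$ only through $Y_m$, which has $n<H$ bits.

\medskip\noindent\textbf{Second point.} The map $\Phi$ takes at most $md$ values, so $|\mathcal G|\le md$. The algorithm therefore stops after at most $I+(md)^2nH$ episodes, and its running time is polynomial.

Fix $t<n$. On a random trajectory, coordinate $t+1$ of the tape at time step $n$ equals $a_t$. Its negation is always wrong. Every other candidate for $f^{t,n}$ is independent of $a_t$, and so fits all $I$ trajectories with probability $2^{-I}$. There are fewer than $4n$ such candidates. Also, a random trajectory produces item $1$ with probability at least $1/2$. By a union bound, with probability at least $1-4n^22^{-I}\ge1-\delta$, every $f^{t,n}$ is the correct coordinate and $\bar y_1\in\mathcal G$.

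On this event, an episode played with $h=n$ and goal $\bar g$ has tape $\bar g$ at time step $n$, and it ends with $\Phi(\bar g)$. We show by induction that every item is produced. Suppose that the final archive contains $\bar y_u$ for all $u<v$. The goal $\bar y_{v-1}$ is tried, and it agrees with $Y_v$ on the first slot. It either produces $v$ or adds some $Y_v^{(j)}$ to the archive. If $Y_v^{(j)}$ is in the archive, the algorithm joins its first $j\ell$ bits to the remaining bits of $\bar y_{p_{v,j+1}}$. This goal agrees with $Y_v$ on at least $j+1$ leading slots. It either produces $v$ or adds some $Y_v^{(j')}$ with $j'>j$. Thus $v$ is produced.

In particular some episode is rewarded. The MDP is deterministic, so repeating the actions of that episode is optimal.

\medskip\noindent\textbf{Third point.} We append one call to the method. It samples the tape that the output policy writes during the first $n$ steps, and submits this tape at time step $n$. The sampling needs no knowledge of $\theta$, and we include its randomness in $\omega$. The run now has $T\le2^{\alpha k+1}$ calls, and its last call produces item $m$ with probability $p$.

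Fix $\theta$ and $\omega$. Let $v_j$ be the item produced by call $j$. If there is none, put $v_j=\bot$, with $\Par(\bot)=\emptyset$. For $0\le i\le T$, define the set of items that will be used before they are next produced:
\begin{equation}\label{eq:live}
\Lambda_i=\big\{u:\text{ there is }j>i\text{ with }u\in\Par(v_j)\text{ and }u\notin\{v_{i+1},\ldots,v_{j-1}\}\big\}.
\end{equation}
This definition gives $\Par(v_i)\subseteq\Lambda_{i-1}$ and $\Lambda_i\subseteq\Lambda_{i-1}\cup\{v_i\}$. The run is thus a play in the sense of Definition~\ref{def:play}.

We first show that $\Lambda_0$ is usually empty. Fix $u$, $\omega$ and all $\theta_v$ with $v\ne u$. If $u\in\Lambda_0$, then Lemma~\ref{lem:decode} with $i=0$ and $U=\{u\}$ recovers $\theta_u$ from one number in $[Td]$. The memory $z_0$ is empty, so this can happen for at most $Td$ values of $\theta_u$. Therefore, for large $L$,
\begin{equation}\label{eq:guess}
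\Pr[\Lambda_0\ne\emptyset]\le mTd\,2^{-k}\le2^{-(1-\alpha-\gamma)k}.
\end{equation}

Suppose now that $\Lambda_0=\emptyset$ and that item $m$ is produced. Every ingredient of a produced item is then produced. Since $v-1\in\Par(v)$, all the items are produced. Theorem~\ref{thm:pebble} gives a time $i$ with
\[
m-|\Lambda_i|\le 2Lm/R\le2m/L.
\]
As $\Lambda_T=\emptyset$, we have $i<T$, so $z_i$ is a memory of the original method.

Apply Lemma~\ref{lem:decode} with $U=\Lambda_i$, and describe $U$ with $m$ bits. The length of the hint is
\begin{equation}\label{eq:hint}
m+k\,(m-|U|)+|U|\,\lceil\log(Td)\rceil.
\end{equation}
This is at most $2N/L+m(\alpha k+\log d+3)$, which is at most $(\alpha+\gamma)N$ for large $L$. Together with \eqref{eq:guess}, this proves the third point.

\medskip\noindent\textbf{Fourth point.} The method first writes a blank tape, which produces item $1$. It then produces the items $2,\ldots,m$ in order. Of each $\theta_u$ it keeps only the first $k-\lceil\alpha k\rceil$ bits.

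To produce $v$, it rebuilds $Y_v$ one slot at a time. Once the first $j-1$ slots are known, it tries the $2^{\lceil\alpha k\rceil}$ possible completions of slot $j$, leaving the later slots blank. For $j<d$, the completion is correct exactly when $\Phi(x)=x$. For $j=d$, it is correct exactly when the first slot of $\Phi(x)$ has index $v$. At the end the method outputs the policy that writes $Y_m$.

This takes at most $1+md\,2^{\alpha k+1}$ episodes. The memory has at most $(1-\alpha)N+O(H)$ bits, and $H/N=O(d/m)=o(\gamma)$. The method can read $\Phi(x)$ at the non-final time step $n+1$, so it is also an online machine of polynomial size.
\end{proof}

\begin{lemma}\label{lem:decode}
There is a decoder with the following property. Fix a run of $T$ calls, a time $i$ and a set $U\subseteq\Lambda_i$. The decoder outputs $\theta$ when it is given the method restarted from $(i,z_i,\omega)$, the set $U$, the words $\theta_v$ for $v\notin U$, and one suitable number in $[Td]$ for each $u\in U$.
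\end{lemma}
\begin{proof}
A \emph{probe} is a call at time step $n$. By \eqref{eq:live}, each $u\in U$ is an ingredient of an item produced after time $i$. Its name therefore fills a slot of some probe after time $i$. The number given for $u$ identifies the first such probe and one such slot.

The decoder starts with the names of the items outside $U$, and it runs the method. It answers calls that are not probes directly, since their answers do not depend on $\theta$. At a probe, it first reads the names that the hint locates in this probe. It then evaluates $\Phi$, treating each name that it does not yet know as different from every slot.

We show by induction that all its answers are correct. If they are correct before call $j$, then call $j$ is the same as in the real run, and the names read from it are correct. A name that is still unknown first occurs in a later probe, so it is indeed different from every slot of this one. The decoder therefore selects the correct case of $\Phi$ and the correct reward.

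If no item is produced, the answer is a prefix of the submitted tape followed by blanks. If an item $v$ is produced, the decoder needs $y_v$. For $v\notin U$ it knows this name from the start. For $v\in U$, equation \eqref{eq:live} says that $v$ is used as an ingredient before its first production after time $i$. Its name has thus already been read.

The simulation follows the real run to its end. By then the decoder has read every name in $U$.
\end{proof}

\begin{remark}\label{rem:three}
The mixing property is used only to bound $|\Lambda_i|$. \citet{paul} construct acyclic graphs with $m$ nodes and in-degree $2$ on which pebbling every node at some time, starting with no pebbles, requires $\Omega(m/\log m)$ pebbles at once. Order such a graph topologically, add the edges $v-1\to v$, and use it for the recipes with $d=3$. Then $H=(3+o(1))k$.

A play with $\Lambda_0=\emptyset$ gives a pebbling with at most $\max_i|\Lambda_i|+1$ pebbles: at step $i$, pebble $v_i$ and then remove the pebbles outside $\Lambda_i$. So if item $m$ is also produced, some $\Lambda_i$ has size $\Omega(m/\log m)$. For a method with at most $2^{H/7}$ calls and large $L$, we have $\lceil\log(Td)\rceil\le k/2$ and $\Pr[\Lambda_0\neq\emptyset]=o(1)$. By \eqref{eq:hint}, with probability $p-o(1)$ the method holds a fraction $\Omega(1/\log H)$ of the model.
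\end{remark}

\section{Sparse graphs that need almost all their pebbles}\label{app:pebble}

In this section $m=2^L$, and $R\ge2$ is a power of two with $R^2\le m$. Graphs have node set $[m]$, and the parents of a node are smaller than the node. A \emph{block} is an interval of the form $\{a2^b+1,\ldots,(a+1)2^b\}$ contained in $[m]$, with integers $a,b\ge0$.

\begin{definition}\label{def:mixing}
A graph is \emph{$R$-mixing} if the following holds for every block with lower half $A$ and upper half $B$, each of size $\nu$. Any $\lceil\nu/R^2\rceil$ nodes of $A$ include a parent of at least one of any $\lceil\nu/R^2\rceil$ nodes of $B$.
\end{definition}

\begin{definition}\label{def:play}
A \emph{play} consists of sets of nodes $\Lambda_0,\ldots,\Lambda_T$ and moves $v_1,\ldots,v_T$, each a node or $\bot$, such that for every $i\in[T]$,
\[
\Par(v_i)\subseteq\Lambda_{i-1}\qquad\text{and}\qquad\Lambda_i\subseteq\Lambda_{i-1}\cup\{v_i\}.
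\]
We write $W(i,j]$ for the set of nodes among $v_{i+1},\ldots,v_j$, and $W=W(0,T]$.
\end{definition}

One can think of $\Lambda_i$ as the set of pebbled nodes. We allow any initial set $\Lambda_0$, which is what makes the induction below possible.

\begin{theorem}\label{thm:pebble}
In every play on an $R$-mixing graph, there is a time $i$ with $|W\setminus\Lambda_i|\le2Lm/R$.
\end{theorem}

\begin{proof}
We use two facts. First, iterating the second condition of a play gives
\begin{equation}\label{eq:back}
\Lambda_j\subseteq\Lambda_i\cup W(i,j]\qquad\text{for }i\le j.
\end{equation}
Second, a play can be restricted to a time interval and to a block. We intersect each set with the block and replace the moves outside it by $\bot$. The result is a play on the graph induced by the block.

Define $\sigma(R^2)=1$ and $\sigma(2\nu)=2\sigma(\nu)+4\nu/R$. The ratio $\sigma(\nu)/\nu$ grows by $2/R$ at each doubling, so
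\[
\frac{\sigma(m)}{m}=\frac1{R^2}+\frac{2(L-2\log R)}{R}\le\frac{2L}{R}.
\]
We prove by induction that every play on a block of size $\nu\ge R^2$ has a time $i$ with $|W\setminus\Lambda_i|\le\sigma(\nu)$.

In a block of size $R^2$, the mixing property makes every node a parent of every larger node. If $W$ is empty there is nothing to prove. Otherwise, just before a move on the largest node of $W$, the current set contains all the other nodes of $W$. This proves the base case.

Now consider a play on a block with halves $A$ and $B$ of size $\nu\ge R^2$. Write $\sigma=\sigma(\nu)$, $q=\nu/R^2$ and $b=Rq=\nu/R$. If $|W\cap B|<b$, the induction hypothesis on $A$ gives a time with $|W\setminus\Lambda_i|\le\sigma+b$, which is enough. So assume that $|W\cap B|\ge b$. We find an interval during which most of $W\cap B$ stays pebbled, and then a time in this interval at which most of $A$ is pebbled.

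\medskip\noindent\textbf{1. The upper half.} Let $i_0$ be the first time with $|W(0,i_0]\cap B|=b$. The induction hypothesis, applied to $B$ on the interval $[i_0,T]$, gives a time $i_2\ge i_0$ such that $\Lambda_{i_2}$ contains all but at most $\sigma$ nodes of $W(i_0,T]\cap B$. Hence $|(W\cap B)\setminus\Lambda_{i_2}|\le\sigma+b$.

Since $i_2\ge i_0$, there is a time $i_1<i_2$ with $|W(i_1,i_2]\cap B|=b$. By \eqref{eq:back},
\begin{equation}\label{eq:upper}
|(W\cap B)\setminus\Lambda_i|\le\sigma+2b\qquad\text{for every }i\in[i_1,i_2].
\end{equation}

\noindent\textbf{2. The lower half.} Put $\tau_0=i_1$. For $r\in[R]$, let $\tau_r$ be the first time with $|W(i_1,\tau_r]\cap B|=rq$. Then $\tau_R\le i_2$, and each interval $(\tau_r,\tau_{r+1}]$ contains moves on at least $q$ distinct nodes of $B$.

The sets $A_r=W(\tau_0,\tau_r]\cap A$ increase with $r$ and have at most $\nu$ elements. So there is an $r\in\{0,\ldots,R-1\}$ with
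\[
|A_{r+1}\setminus A_r|\le\nu/R=b.
\]
The induction hypothesis, applied to $A$ on $[\tau_0,\tau_r]$, gives a time $i$ in this interval with $|A_r\setminus\Lambda_i|\le\sigma$.

It remains to treat the nodes of $A\setminus A_{r+1}$. By the mixing property, all but fewer than $q$ nodes of $A$ are parents of a move $v_j$ with $j\in(\tau_r,\tau_{r+1}]$. Let $u\notin A_{r+1}$ be such a parent. Then $u\in\Lambda_{j-1}$ and $i\le j-1$. Also $u\notin W(i,j-1]$, because $W(i,j-1]\cap A\subseteq A_{r+1}$. By \eqref{eq:back}, $u\in\Lambda_i$. We conclude that
\begin{equation}\label{eq:lower}
|A\setminus\Lambda_i|\le\sigma+b+q.
\end{equation}

\noindent\textbf{3. Both halves.} The time $i$ lies in $[i_1,i_2]$, so we can add \eqref{eq:upper} and \eqref{eq:lower}:
\[
|W\setminus\Lambda_i|\le2\sigma+3b+q\le2\sigma+4\nu/R=\sigma(2\nu).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:random}
Give each node $v\ge2$ the parent $v-1$ and $8R^2L^2$ further parents. Draw these independently, choosing $u<v$ with probability proportional to $1/(v-u)$. The graph is $R$-mixing with probability at least $1-1/m$.
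\end{lemma}
\begin{proof}
Consider a block with halves $A$ and $B$ of size $\nu$, and let $q=\lceil\nu/R^2\rceil$. We have $\sum_{j<m}1/j\le L$. So one draw of a node of $B$ selects a given node of $A$ with probability at least $1/(2\nu L)$. Two given $q$-subsets of $A$ and of $B$ are thus joined by no edge with probability at most
\[
\Big(1-\frac{q}{2\nu L}\Big)^{8R^2L^2q}\le\exp(-4Lq)\le m^{-4q}.
\]
There are at most $m^{2q}$ pairs of subsets, so the block fails with probability at most $m^{-2}$. There are fewer than $m$ blocks with at least two nodes.
\end{proof}

In particular, for every $\varepsilon\in(0,1)$ and every large power of two $m$, there is an acyclic graph with $m$ nodes and in-degree $O(\varepsilon^{-2}\log^4m)$ whose last node cannot be pebbled with fewer than $(1-\varepsilon)m$ pebbles.

\section{Online machines implemented with Q-learning}\label{app:q}

\begin{proof}[Proof of Proposition~\ref{prop:q}]
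Let $J=\{-2,\ldots,3\}$. We keep the weight vector $w=(w_0,\ldots,w_{M+3})$ in $J^{M+4}$, with the following invariant. The parities of $w_1,\ldots,w_M$ are the memory of the machine. The parities of the last three weights encode the previous value $w_0^-$ of $w_0$. The previous reward $r^-$ satisfies $|w_0-w_0^-|=2r^-+1$. Initially $w_0=1$, $w_0^-=0$ and $r^-=0$.

From $w$ and $s$, a Boolean circuit can therefore compute the action $a^*$ of the machine and its next memory. These, together with $w_0$, determine which of the weights $w_1,\ldots,w_{M+3}$ must change parity. We require $w_0$ to change parity at every step. Put $G_i=0$ if $w_i$ must keep its parity. Otherwise put $G_i=-1$ if $w_i>0$, and $G_i=1$ if $w_i\le0$.

For a real vector $w$ within $1/4$ of $J^{M+4}$ in every coordinate, let $\hat w$ be its rounding, and compute $a^*$ and $G$ from $\hat w$ and $s$. Define, for non-final $s=(t,x)$,
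\[
Q_w(s,a)=-\frac{H-t}{2}-|a-a^*|+\frac2\eta\sum_iG_i\,(w_i-\hat w_i).
\]

A ReLU network of the stated size computes this function. The number $\hat w_i$ and the bits that encode it extend to continuous piecewise linear functions of $w_i$ with a bounded number of pieces. Each Boolean gate takes a bounded number of units. Finally, $G_i$ is a difference of two bits, and
\[
gy=\mathrm{ReLU}(y+2g-1)-g\qquad\text{for }g\in\{0,1\}\text{ and }|y|\le1/4.
\]

At $w\in J^{M+4}$, the greedy action is $a^*$ and $\max_aQ_w(s,a)=-(H-t)/2$. This formula also matches the value $0$ of final states. The temporal-difference error in \eqref{eq:q} is therefore $r+1/2$. Near $w$ the function is affine in the weights, with gradient $(2/\eta)G$. The update is thus
\[
w\leftarrow w+(2r+1)G.
\]
Since $2r+1\in\{1,3\}$, exactly the required parities change, and the choice of signs keeps every weight in $J$. The weight $w_0$ moves by $2r+1$. The invariant is preserved, and so Q-learning takes the same actions as the machine.
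\end{proof}

\end{document}
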